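# Generating all non-dominated higher-order cover cuts with polynomial delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Sherali and Glover derived higher-order cover cuts from a 0–1 knapsack constraint together with two-sided bounds on the sum of all variables and on the sums over the blocks of a partition. They generated the non-dominated cuts by an implicit enumeration of subsets. We show that these cuts can be generated with polynomial delay, and hence in total time proportional to their number, up to a polynomial factor. The result holds for rational knapsack coefficients of any size and sign, and for two-sided bounds nested to any depth. It extends to cuts whose integer coefficients lie in any fixed range containing zero, under coefficient-wise dominance. The polynomial has high degree, and the memory used grows with the output. We also give a necessary and sufficient condition, checkable in polynomial time, for a higher-order cover cut to define a facet. In contrast, the non-trivial facet-defining higher-order cover cuts cannot be generated in output-polynomial time unless P = NP. Finally, the lifting procedure of Sherali and Glover is shown to be polynomial without their restriction to unit coefficients.

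*Keywords:* 0–1 integer programming; Cover inequalities; Nested constraints; Polynomial delay; Facets; Lifting

## 1. Introduction

Cover inequalities for the knapsack polytope go back to Balas [1], Hammer, Johnson and Peled [12], and Wolsey [20]. Glover and Sherali [11] strengthened them by taking account of a cardinality bound. Sherali and Glover [19] then allowed two-sided bounds on the whole index set and on the blocks of a partition. They left more general nested bounds for future research.

We treat the general nested system. Let $N=\{1,\dots,n\}$, $n\ge2$, and write $x(A)=\sum_{j\in A}x_j$. Let $\mathcal L$ be a family of non-empty subsets of $N$, any two of which are disjoint or comparable. Consider

$$ax\equiv\sum_{j\in N}a_jx_j\ge a_0, \tag{1a}$$

$$\ell_A\le x(A)\le u_A,\quad\forall A\in\mathcal L. \tag{1b}$$

The data are rational, so we may take them to be integers. The $a_j$ may have either sign, and we call $ax$ the *weight* of $x$. Put

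$$B=\{x\text{ binary}:\text{(1b) holds}\},\qquad X=\{x\in B:ax\ge a_0\}.$$

We assume $X\neq\emptyset$, which can be checked as in Section 2. For $\emptyset\ne J\subseteq N$, the *higher-order cover (HOC) inequality* on $J$ is

$$x(J)\ge p,\qquad\text{where }p=\min\{y(J):y\in X\}. \tag{2}$$

As in [19], it is *non-dominated* if $p\ge1$ and no other HOC inequality $x(J')\ge p'$ satisfies

$$J'\subseteq J,\ p'\ge p,\qquad\text{or}\qquad J'=J\cup\{k\}\text{ for some }k\notin J,\ p'=p+1. \tag{3}$$

The central algorithm of [19] generates all non-dominated HOC inequalities by searching the subsets of $N$ with a fathoming test. No bound on its effort in terms of its output is given there, and the test can be ineffective. For example, if $n$ is even and $X=\{x\text{ binary}:x(N)\ge n/2\}$, there is exactly one non-dominated HOC inequality. Yet the solution that the algorithm computes for a set $J$ equals one throughout $N-J$, so the test in [19, Proposition 6] excludes no set.

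An algorithm has *polynomial delay* if the time before its first output, between consecutive outputs, and after its last output is polynomial in the input length. Our main result (Proposition 7) is that **the non-dominated HOC inequalities of any system (1) can be generated with polynomial delay**. We prove this more generally for cuts whose coefficients lie in any fixed integer range containing zero, with the extension of (3) given in Section 2.

The closest earlier procedures are those of [11,19] and, for a single knapsack constraint, those of Barth [2] and Muñoz [18]. Hooker [14] generates strongest cuts by generalized resolution. We know of no output-polynomial bound for these procedures. Such bounds are classical for the maximal feasible sets of a knapsack constraint [17], and quasi-polynomial bounds hold for monotone linear systems [4]. Those results concern extremal solutions of monotone systems. Here $X$ need not be monotone, and exponentially many covers can collapse to one non-dominated cut. For knapsack sets without side constraints, Bienstock and Zuckerberg [3] classify undominated inequalities with bounded coefficients and right-hand side, and Hojny and Roy [13] classify lifted covers when there are few distinct weights. Both classifications are used for separation.

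The difficulty is that non-dominance confines a certain subset sum to a possibly narrow window. We compute the relevant partial sums with increasing precision. The key step, Proposition 6, shows that each non-dominated cut accounts for only polynomially many rounded partial sums. The tables can therefore become large only after correspondingly many cuts have been found.

Section 2 collects the preliminary routines, and Section 3 characterizes non-dominance. Section 4 proves the main result. Section 5 answers the question in [19] of when an HOC inequality defines a facet, and shows that generating only the facets is hard. Section 6 gives an example, Section 7 treats lifting, and Section 8 concludes.

## 2. Pre-processing routines

Add sets with redundant bounds to $\mathcal L$ until it forms a rooted binary tree. Node $v$ carries a set $N_v$ and bounds $\ell_v,u_v$. The root $o$ carries $N$, and the leaves carry the singletons and are identified with the indices $j\in N$. The sets at the two children $v',v''$ of an internal node $v$ partition $N_v$. We write $a_v(x)=\sum_{j\in N_v}a_jx_j$.

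Next, replace $a_j$ by $2^na_j+2^{j-1}$ for $j\in N$, and $a_0$ by $2^na_0$. This leaves $X$ unchanged and gives distinct binary vectors distinct weights.

Fix integers $\alpha\le0\le\beta$ with $\Delta\equiv\beta-\alpha\ge1$, and let $\Pi=\{\alpha,\dots,\beta\}^n$. A *cut* is a pair $(\pi,p)\in\Pi\times\mathbb Z$ such that $\pi x\ge p$ for all $x\in X$. With $e_j$ denoting the $j$th unit vector, a *step* replaces $(\pi,p)$ by

$$(\pi-e_j,\ p)\quad\text{if }\pi_j>\alpha, \tag{4a}$$

$$\text{or by}\quad(\pi+e_j,\ p+1)\quad\text{if }\pi_j<\beta. \tag{4b}$$

In either case the new inequality implies the old one over the unit hypercube. A cut is *non-dominated* if no step yields a cut. Like (3), this notion is coefficient-wise and does not exclude sums of other cuts.

Call $y\in X$ *tight* for a cut if $\pi y=p$. By integrality, we have:

> (T) Step (4a) fails to yield a cut exactly when some tight point has $y_j=1$. Step (4b) fails to yield a cut exactly when some tight point has $y_j=0$.

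Some step is always available, so every non-dominated cut has a tight point.

**Remark 1.** Let $(\alpha,\beta)=(0,1)$, so that $\pi$ is the indicator vector of a set $J$. A non-dominated cut has a tight point, so its right-hand side is the minimum in (2). If $p=0$, step (4a) forces $J=\emptyset$. If $p\ge1$, the two alternatives in (3) occur exactly when a step (4a) or (4b), respectively, yields a cut. Apart from the trivial inequality $0\ge0$, the non-dominated cuts are thus precisely the non-dominated HOC inequalities.

For $\pi\in\Pi$, let $F^\pi_v(b,r)$ be the maximum of $a_v(y)$ over the $y\in\{0,1\}^{N_v}$ that satisfy the bounds at $v$ and its descendants and have $y(N_v)=b$ and $\sum_{j\in N_v}\pi_jy_j=r$. Empty maxima are $-\infty$ and empty minima are $+\infty$. The leaf values are immediate. At an internal node,

$$F^\pi_v(b,r)=\max_{b',r'}\{F^\pi_{v'}(b',r')+F^\pi_{v''}(b-b',r-r')\}\quad\text{if }\ell_v\le b\le u_v, \tag{5}$$

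and the value is $-\infty$ otherwise. This is the standard recursion for nested constraints; see, for example, [7]. The root table decides whether $X=\emptyset$. Moreover, $(\pi,p)$ is a cut if and only if $F^\pi_o(b,r)<a_0$ for all $b$ and all $r<p$.

Given a cut $(\pi,p)$, let **TIGHTEN**$(\pi,p)$ apply steps that yield cuts, chosen by any fixed rule, until none remains.

**Proposition 1.** *Let $(\pi,p)$ be a cut with $p=\pi x$ for some binary $x$. Then TIGHTEN returns a non-dominated cut in time polynomial in $\Delta$ and the input length. Every point of the unit hypercube that violates $(\pi,p)$ violates the returned cut.*

**Proof.** Each step increases $2p-\pi(N)$ by one. Initially this quantity equals $\sum_j\pi_j(2x_j-1)\ge-n\Delta$. For any cut and any $y\in X$, it is at most $\sum_j\pi_j(2y_j-1)\le n\Delta$. Hence there are at most $2n\Delta$ steps, each found by at most $2n$ applications of (5). The last assertion holds for each step. □

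## 3. Characterization of non-dominated inequalities

Put $e_0=0$. An *exchange* at $x\in B$ is a vector $g=e_i-e_k$, with $i\ne k$ in $N\cup\{0\}$, such that $x+g\in B$.

The next statement combines flow decomposition with a classical ordering argument for zero-sum sequences, which is the one-dimensional case of the technique in [9]. Related exchange and sensitivity results for matroids appear in [8,10]. We include a proof of the form that we need.

**Proposition 2.** *Let $x,y\in B$.*

(a) *The vector $y-x$ is a sum of exchanges at $x$ with disjoint supports, such that adding any subcollection of them to $x$ gives a point of $B$.*

(b) *If $\pi\in\Pi$ and $\pi y\le\pi x$, these exchanges can be partitioned into groups of at most $2\Delta$ members so that the sum $g$ of each group satisfies $\pi g\le0$.*

**Proof.** (a) Let $d=y-x$. Visit the nodes, children before parents. At $v$, repeatedly pair two unpaired indices of $N_v$ at which $d$ has opposite non-zero signs. At the end, each pair and each remaining index of the support of $d$ defines one summand.

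Just after $v$ is visited, the unpaired support indices in $N_v$ have a common sign, and their number is $|d(N_v)|$. The pairs already formed inside $N_v$ do not change the sum over $N_v$. Hence adding any subcollection of the summands to $x$ leaves that sum between $x(N_v)$ and $y(N_v)$, and all bounds hold.

(b) Each exchange has $\pi$-value in $[-\Delta,\Delta]$. Append $\pi x-\pi y$ ones to the list of these values, so that the total is zero. Order the list by taking next a non-negative term when the running sum is at most zero, and a negative term otherwise. Such a term is available because the total is zero.

All running sums lie in $\{-\Delta+1,\dots,\Delta\}$. If there are more than $2\Delta$ terms, two of the first $2\Delta+1$ running sums, counting the empty one, coincide. This gives a zero-sum group of at most $2\Delta$ terms. Remove it and repeat until at most $2\Delta$ terms remain; these form the last group. Deleting the appended ones proves (b). □

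Let $\kappa=4\Delta$ and $B(x)=\{y\in B:\|y-x\|_1\le\kappa\}$. Call $(\pi,x)\in\Pi\times B$ *locally optimal* if $ay<ax$ for all $y\in B(x)-\{x\}$ with $\pi y\le\pi x$. Call $j$ *critical* if either $x_j=0$ and $\pi_j>\alpha$, or $x_j=1$ and $\pi_j<\beta$. Define

$$\gamma(\pi,x)=\min\{ax-ay:\ y\in B(x),\ \pi y<\pi x\}, \tag{6a}$$

$$\delta_j(\pi,x)=\min\{ax-ay:\ y\in B(x),\ \pi y=\pi x,\ y_j\ne x_j\}, \tag{6b}$$

$$\delta(\pi,x)=\max\bigl(\{0\}\cup\{\delta_j(\pi,x):j\text{ critical}\}\bigr). \tag{6c}$$

**Proposition 3.**

(a) *If $(\pi,x)$ is locally optimal, then $(\pi,\pi x)$ is a cut if and only if $ax<a_0+\gamma(\pi,x)$.*

(b) *A pair $(\pi,p)$ is a non-dominated cut if and only if there is a locally optimal pair $(\pi,x)$ with $\pi x=p$ and*

$$a_0+\delta(\pi,x)\le ax<a_0+\gamma(\pi,x). \tag{7}$$

*In that case $x$ is uniquely determined by the cut.*

**Proof.** Let $(\pi,x)$ be locally optimal, and let $y\in B-\{x\}$ satisfy $\pi y\le\pi x$. By Proposition 2, $y-x=\sum_t(y^t-x)$, where the summands have disjoint supports, $y^t\in B(x)-\{x\}$, and $\pi y^t\le\pi x$. Each $ax-ay^t$ is positive, so

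$$ax-ay\ge ax-ay^t>0\quad\text{for all }t.$$

Thus $x$ is the unique point of maximum weight in $\{y\in B:\pi y\le\pi x\}$. This gives the uniqueness in (b).

If $\pi y<\pi x$, some $y^t$ has $\pi y^t<\pi x$. If $\pi y=\pi x$, every $y^t$ has $\pi y^t=\pi x$, and each index at which $y$ differs from $x$ is changed by some $y^t$. Hence the minima (6a) and (6b) are unchanged when $B(x)$ is replaced by $B$. For (6a), this proves (a).

Suppose that (7) holds. Then $(\pi,\pi x)$ is a cut, and $x$ lies in $X$ and is tight. For each critical $j$, the minimizer in (6b) is a tight point with $y_j\neq x_j$. By (T), the cut is non-dominated.

Conversely, let $(\pi,p)$ be non-dominated, and let $x$ have maximum weight in $\{y\in B:\pi y\le p\}$. A tight point exists, so $x\in X$, and therefore $\pi x=p$. The pair $(\pi,x)$ is locally optimal because weights are distinct. Part (a) gives the upper bound in (7). For each critical $j$, (T) supplies a tight $y$ with $y_j\ne x_j$, whence $\delta_j(\pi,x)\le ax-ay\le ax-a_0$. This gives the lower bound. □

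## 4. Generating the set of non-dominated inequalities

In this section $\Delta$ is fixed, and "poly" denotes a polynomial in the input length.

### 4.1. Encoding locally optimal pairs on the tree

Let

$$S=\{ag:\ g\in\{-1,0,1\}^n,\ \|g\|_1\le\kappa\},\qquad |S|\le(2n+1)^\kappa.$$

A *type* is a pair $(\gamma,\delta)\in(S\cup\{\infty\})\times S$ with $0\le\delta<\gamma$. A *candidate* of this type is a locally optimal pair $(\pi,x)$ with $\gamma(\pi,x)=\gamma$ and $\delta(\pi,x)\le\delta$. Its weight is $ax$. It is a *target* if

$$a_0+\delta\le ax<a_0+\gamma.$$

By Proposition 3, every target gives a non-dominated cut $(\pi,\pi x)$, and distinct targets of one type give distinct cuts. Every non-dominated cut arises from a target of at least one of the polynomially many types.

**Proposition 4.** *For each type one can construct, in polynomial time, a set of labels for each node and a set of allowed label triples for each internal node and its two children, with the following property. The labellings of the tree that use only allowed triples correspond bijectively to the candidates $(\pi,x)$ of this type, and the label of leaf $j$ specifies $\pi_j$ and $x_j$.*

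**Proof.** Given $(\pi,x)\in\Pi\times B$, put $b_v=x(N_v)$. We define an inner and an outer table at $v$. In both, $g$ ranges over vectors with $x+g$ binary, $\pi g=r$ and $\|g\|_1=t$, where $|r|\le\kappa\Delta$ and $0\le t\le\kappa$.

* For $|d|\le t$, let $I_v(d,r,t)$ be the maximum of $ag$ over such $g$ that are supported in $N_v$, have $g(N_v)=d$, and make $x+g$ satisfy the bounds at $v$ and its descendants.
* For $|d|+t\le\kappa$, let $O_v(d,r,t)$ be the maximum of $ag$ over such $g$ that vanish on $N_v$ and satisfy $\ell_w\le b_w+g(N_w)+d_w\le u_w$ at every node $w$ outside the subtree of $v$. Here $d_w=d$ if $w$ is an ancestor of $v$, and $d_w=0$ otherwise.

Entries outside these ranges are read as $-\infty$. The leaf table $I_j$ is determined by $\pi_j$ and $x_j$. The root entry $O_o(d,r,t)$ is $0$ if $r=t=0$, and $-\infty$ otherwise.

At an internal node we have $b_v=b_{v'}+b_{v''}$. Splitting $g$ according to its support gives

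$$I_v(d,r,t)=\max_{d',r',t'}\{I_{v'}(d',r',t')+I_{v''}(d-d',r-r',t-t')\} \tag{8a}$$

if $\ell_v\le b_v+d\le u_v$, with value $-\infty$ otherwise. It also gives

$$O_{v'}(d,r,t)=\max_{\substack{d',r',t'\\ \ell_v\le b_v+d+d'\le u_v}}\{I_{v''}(d',r',t')+O_v(d+d',r-r',t-t')\}, \tag{8b}$$

and the same relation with the children interchanged. The entries of $O_v$ needed in (8b) are within range, because $|d'|\le t'$ implies $|d+d'|+t-t'\le|d|+t\le\kappa$.

A label at $v$ consists of an integer $b_v\in[\ell_v,u_v]\cap[0,|N_v|]$ and two tables with entries in $S\cup\{-\infty\}$. A leaf label also contains $\pi_j$, and $x_j=b_j$. The tables have $O(\Delta^4)$ entries, so there are $n^{O(\Delta^5)}$ labels. Require the stated inner tables at the leaves and the stated outer table at the root. Allow exactly the triples that satisfy the relations above.

The leaf data $(\pi,x)$ then determine all $b_v$ and $I_v$ from the leaves upward, and all $O_v$ from the root downward. The true tables satisfy all the requirements. Hence the labellings correspond bijectively to $\Pi\times B$ and carry the true tables.

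Finally, for $d\in\{0,1-2x_j\}$,

$$\max\{ag:x+g\in B(x),\ g_j=d,\ \pi g=r\}=I_j(d,\pi_jd,|d|)+\max_tO_j(d,r-\pi_jd,t).$$

The label of leaf $j$ therefore determines $\gamma(\pi,x)$, $\delta_j(\pi,x)$, and whether $j$ is critical. It also determines whether some $y$ with $y_j\ne x_j$ contradicts local optimality. Delete the leaf labels that show such a contradiction, or $\gamma(\pi,x)\ne\gamma$, or a critical $j$ with $\delta_j(\pi,x)>\delta$. The remaining labellings are exactly those of the candidates. □

### 4.2. Rounded partial weights

Fix a type. For $h\in\{1,2,4,\dots\}$, put $s^h_v(x)=\sum_{j\in N_v}\lfloor a_j/h\rfloor x_j$. Then

$$hs_v^h(x)\le a_v(x)\le hs^h_v(x)+n(h-1), \tag{9a}$$

$$s_v^{h/2}(x)-2s_v^h(x)\in\{0,\dots,n\}\quad\text{if }h\ge2. \tag{9b}$$

An *$h$-state* at $v$ is a label together with an integer, called its *sum*. At leaf $j$ the sum must be $\lfloor a_j/h\rfloor x_j$. An *$h$-transition* at an internal node $v$ is a triple of states at $v,v',v''$ whose labels form an allowed triple and whose sums satisfy $s_v=s_{v'}+s_{v''}$.

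Each candidate uses one $h$-transition at each internal node, namely the one given by its labels and the sums $s_v^h(x)$. Conversely, every choice of one transition per internal node that agrees on shared states comes from exactly one candidate. For a set $C$ of $h$-transitions, a *$C$-candidate* is a candidate all of whose $h$-transitions lie in $C$.

**Proposition 5.** *Let $C$ be given.*

(a) *In total time $(|C|+1)\,\mathrm{poly}$ one can find, for every member of $C$, a $C$-candidate of minimum weight that uses it, or determine that none exists.*

(b) *Given an integer $\theta$ of polynomial length, the $C$-candidates of weight at most $\theta$ can be listed with polynomial delay after $(|C|+1)\,\mathrm{poly}$ preparation time. The same holds for weight at least $\theta$.*

**Proof.** For a state $\xi$ at $v$, let $m(\xi)$ be the least value of $a_v(x)$ over consistent choices of transitions from $C$ in the subtree of $v$ with top state $\xi$. At a leaf, $m(\xi)=a_jx_j$. The *value* of a transition is the sum of $m$ over its two lower states. At an internal node, $m(\xi)$ is the least value of a transition with top state $\xi$. One upward pass through $C$ computes these numbers.

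A downward pass computes the least weight $m^+(\xi)$ of a completion outside $N_v$. It is zero at the root. For a state $\xi'$ at a child, it is the minimum of $m^+(\xi)+m(\xi'')$ over the transitions in $C$ with top state $\xi$ and lower states $\xi',\xi''$. The minimum in (a) is the value of the transition plus $m^+$ of its top state. Stored pointers recover a minimizer.

For (b), sort by value the transitions with each given top state, placing all root transitions in a single list. Sorting is within the time bound, since transitions have polynomial length and so $\log|C|$ is polynomial. Now choose transitions by backtracking, visiting the internal nodes in preorder.

The least weight of a completion of a partial choice is the sum of $m(\xi)$ over the states that are fixed but not yet expanded, including leaf states. The next transitions that admit a completion of weight at most $\theta$ therefore form an initial segment of the relevant list. If we leave each list at its first failure, every branch entered leads to an output. The depth is $n-1$, so the delay is polynomial. Maxima in place of minima handle weight at least $\theta$. □

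Now suppose $\gamma<\infty$, and put $\tau=a_0+\gamma$. Call a candidate *$h$-near* if

$$ax<\tau\qquad\text{and}\qquad hs_o^h(x)\ge\tau-3nh. \tag{10}$$

By Proposition 3(a), an $h$-near candidate gives a cut $(\pi,\pi x)$, which may be dominated. Exponentially many such cuts may tighten to the same non-dominated cut. The next result shows that together they use few transitions.

**Proposition 6.** *There is a polynomial $P_1(n)$, depending only on $\Delta$, with the following property. Fix a type with $\gamma<\infty$, a scale $h$, and a cut $(\pi',p')$. Then the $h$-near candidates with $\mathrm{TIGHTEN}(\pi,\pi x)=(\pi',p')$ together use at most $P_1(n)$ distinct $h$-transitions.*

**Proof.** Let $(\pi,x)$ be such a candidate, and let $z\in B(x)$ attain the minimum in (6a). By (9a) and (10),

$$az=ax-\gamma\ge a_0-3nh.$$

Since $\pi z<\pi x$, Proposition 1 gives $\pi'z<p'$.

Fix a node $v$, and put $b=z(N_v)$ and $r=\sum_{j\in N_v}\pi'_jz_j$. Obtain $\hat z$ from $z$ by replacing its coordinates in $N_v$ with a maximizer for $F_v^{\pi'}(b,r)$. The sum over $N_v$ is unchanged, so $\hat z\in B$. Also $\pi'\hat z=\pi'z<p'$. Because $(\pi',p')$ is a cut, we must have $a\hat z<a_0$. Therefore

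$$0\le F_v^{\pi'}(b,r)-a_v(z)=a\hat z-az<3nh.$$

Moreover, $\eta\equiv a_v(x)-a_v(z)$ belongs to $S$. With (9a), we obtain

$$F^{\pi'}_v(b,r)+\eta-4nh<hs_v^h(x)\le F^{\pi'}_v(b,r)+\eta.$$

The table $F_v^{\pi'}$ depends only on the fixed cut, and each choice of $(b,r,\eta)$ leaves at most $4n$ values for $s_v^h(x)$. This sum thus takes at most

$$Q=4n(n+1)(n\Delta+1)(2n+1)^\kappa$$

values. A transition is determined by its node, its three labels, and its two lower sums. If $\Lambda$ is a polynomial bound on the number of labels per node, we may take $P_1=n\Lambda^3Q^2$. □

### 4.3. The generation routine

Let $H$ be the least power of two that exceeds $\sum_j|a_j|$. Let $C_H$ consist of all $H$-transitions of the current type whose sums lie in $[-n,0]$. This set has polynomial size. Every candidate is a $C_H$-candidate, because $\lfloor a_j/H\rfloor\in\{-1,0\}$.

To *record* a cut means to look it up in a dictionary, stored as a trie, and, if it is new, to insert it and append it to an output queue.

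**Routine GENERATE.** Execute the following for each type $(\gamma,\delta)$.

*Initialization.* Set $h=H$ and $C=C_H$. If $\gamma=\infty$, list the $C$-candidates of weight at least $a_0+\delta$, record their cuts, and pass to the next type. Otherwise put $\tau=a_0+\gamma$ and $\omega=\gamma-\delta$. Let $h^*$ be the largest power of two with $n(h^*-1)\le\omega$.

*Step 1.* Delete from $C$ the root transitions with $hs_o<\tau-3nh$. If $h=h^*$, go to Step 4.

*Step 2.* For each transition in $C$, find a $C$-candidate of minimum weight that uses it. Let $U$ be the set of transitions for which this candidate exists and has weight less than $\tau$. For each member of $U$, record $\mathrm{TIGHTEN}(\pi,\pi x)$, where $(\pi,x)$ is its candidate.

*Step 3.* For each member of $U$, with lower sums $s'$ and $s''$, form all $(h/2)$-transitions that have the same node and labels and have lower sums in $2s'+\{0,\dots,n\}$ and $2s''+\{0,\dots,n\}$. Replace $C$ by the set of these transitions, halve $h$, and return to Step 1.

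*Step 4.* Using only the root transitions with $hs_o\ge\tau-\omega$, list the $C$-candidates of weight at most $\tau-1$. Using only the other root transitions, list the $C$-candidates of weight at least $\tau-\omega$. Record the cuts of all candidates listed.

Step 4 uses the fact that, on a sufficiently short interval of weights, only one side of the window needs checking. The same fact underlies the subset-sum approximation scheme of Kellerer et al. [16].

**Proposition 7 (Main result).** *Fix integers $\alpha\le0\le\beta$ with $\alpha<\beta$. For every system (1) with $X\ne\emptyset$, the non-dominated cuts with coefficients in $\{\alpha,\dots,\beta\}$ can be generated deterministically, without repetition, and with polynomial delay. In particular, this holds for the non-dominated HOC inequalities.*

**Proof.** *Correctness.* For $\gamma=\infty$, the routine lists exactly the targets. Let $\gamma<\infty$. Since $1\le\omega\le\gamma<H$, we have $1\le h^*\le H$, so Step 4 is reached. The maximality of $h^*$ gives $\omega<2nh^*$.

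Every target is $h^*$-near, since by (9a),

$$h^*s_o^{h^*}(x)\ge\tau-\omega-nh^*>\tau-3nh^*.$$

Every $(h/2)$-near candidate is $h$-near, since

$$hs_o^h(x)\ge ax-nh\ge\tfrac h2s_o^{h/2}(x)-nh\ge\tau-\tfrac52nh.$$

We claim that at each scale $h$, every $h$-near candidate is a $C$-candidate. This is true initially and is preserved by Step 1. Given the claim at scale $h$, the set $U$ contains all $h$-transitions of all $h$-near candidates, and hence those of all $(h/2)$-near candidates. By (9b), Step 3 establishes the claim at scale $h/2$. Thus every target is a $C$-candidate in Step 4.

In the first part of Step 4, (9a) gives $ax\ge\tau-\omega$ automatically. In the second part, it gives

$$ax\le(\tau-\omega-1)+n(h^*-1)\le\tau-1.$$

Step 4 therefore lists exactly the targets of the current type.

The candidates tightened in Step 2 are $h$-near, by Step 1 and the definition of $U$. The cuts recorded there are non-dominated by Propositions 1 and 3(a). Altogether, the routine records all non-dominated cuts and nothing else.

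*Effort.* At any moment, let $K$ be the number of distinct cuts recorded so far. At the end of Step 2, every member of $U$ is used by an $h$-near candidate whose tightened cut has been recorded. Proposition 6 gives $|U|\le P_1K$, so the next set $C$ has at most $(n+1)^2P_1K$ members. Consequently, $|C|\le(K+1)\,\mathrm{poly}$ whenever Step 1 is entered.

By Propositions 1 and 5, each pass through Steps 1–3, and each preparation for a listing, takes time at most $(K+1)\,\mathrm{poly}$, with $K$ evaluated at its start. There are polynomially many types and at most $1+\log_2H$ scales for each. The listings have polynomial delay, and the candidates listed for one type give distinct cuts. Hence at most $K$ candidates have been listed and recorded for any one type.

Since $K$ never decreases, there is an explicit polynomial $P$ in the input length such that, *at every moment*, the number of operations performed so far is at most $P(K+1)$.

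*Delay.* We finish with the standard buffering argument; see [5]. If the routine has performed $iP+1$ operations, then $K\ge i$. We can therefore release the $i$th queued cut after operation $iP+1$, and release the remaining cuts when the routine stops. The delay is polynomial.

For HOC inequalities, take $(\alpha,\beta)=(0,1)$, suppress $0\ge0$, and apply Remark 1. □

**Remark 2.** If $\bar x\in[0,1]^n$ violates an HOC inequality, then by Proposition 1 it violates a non-dominated one. Exact HOC separation therefore takes polynomial time on any class of instances with polynomially many non-dominated HOC inequalities. Also, given any list of non-dominated HOC inequalities, one can find a missing one, or prove that the list is complete, in time polynomial in the input length and the size of the list.

## 5. Facet-defining HOC inequalities

For the ordinary knapsack polytope, the facets with 0–1 coefficients were characterized in [1,12,20]. Chen and Zhu [6] recognize its facets in polynomial time when the number of distinct coefficients is fixed. Facet conditions in the presence of one cardinality bound appear in [11]. We now give an exact condition for every system (1). The tie-breaking of Section 2 is not needed here.

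Let $J\subseteq N$, let $p$ be as in (2), and allow $J=\emptyset$ with $p=0$. Let $x$ have maximum weight in $\{y\in B:y(J)=p\}$, and put $\sigma=ax-a_0\ge0$. The *level* of an exchange $g$ at $x$ is $g(J)\in\{-1,0,1\}$. Call $g$ *admissible* if either

* it has level $0$ and $ag\ge-\sigma$, or
* it has level $\pm1$ and $a(g+g')\ge-\sigma$ for some exchange $g'$ at $x$ of the opposite level.

Form the graph on $N\cup\{0\}$ with an edge $\{i,k\}$ for each admissible exchange $e_i-e_k$. Let $c_J$ be its number of components. Put $\varepsilon_J=1$ if some admissible exchange has non-zero level, and $\varepsilon_J=0$ otherwise. By (5), these quantities can be computed in polynomial time.

**Proposition 8.** *The face of $\operatorname{conv}(X)$ on which $y(J)=p$ has dimension $n+1-c_J-\varepsilon_J$. In particular, $\dim\operatorname{conv}(X)=n+1-c_\emptyset$, and (2) defines a facet if and only if*

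$$c_J+\varepsilon_J=c_\emptyset+1.$$

**Proof.** Let $E$ be the span of the vectors $y-x$ with $y$ tight. Let $V$ be the span of the admissible exchanges. The rank formula for incidence matrices gives $\dim V=n+1-c_J$.

For a tight $y$, apply Proposition 2 with $\Delta=1$. Every group sum has level zero, and so has non-positive weight by the choice of $x$. The total weight is at least $-\sigma$, so each group has weight at least $-\sigma$. A group consists either of two exchanges of opposite non-zero levels, or of level-zero exchanges, each of non-positive weight. In both cases its members are admissible. Hence $E\subseteq V$.

Admissible exchanges of level zero lie in $E$. This settles the case $\varepsilon_J=0$.

Now let $g,g'$ be exchanges of levels $1,-1$ with $a(g+g')\ge-\sigma$. Apply Proposition 2(a) to the points $x+g$ and $x+g'$. The levels of the summands total $-2$, so some summand $f$ has level $-1$. Using $f$ alone, and then all summands except $f$, shows that

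$$y'=x+g+f\in B\qquad\text{and}\qquad y''=x+g'-f\in B.$$

We have $y'(J)=y''(J)=p$, so both weights are at most $ax$. Their total is at least $2ax-\sigma$, so each is at least $a_0$. Both points are thus tight, and $g+g'=(y'-x)+(y''-x)\in E$.

Suppose $\varepsilon_J=1$, and let $g^+,g^-$ be exchanges of maximum weight at levels $1,-1$. Both are admissible. By the preceding paragraph, $g+g^-\in E$ for each admissible $g$ of level $1$, and $g^++g\in E$ for each admissible $g$ of level $-1$. Thus $V=E+\mathbb Rg^+$. Every vector of $E$ has zero sum over $J$, so $g^+\notin E$ and $\dim E=\dim V-1$. □

Although each inequality is easy to test, Proposition 7 has no analogue for facets unless P = NP.

**Proposition 9.** *It is NP-complete to decide whether some HOC inequality with $p\ge1$ defines a facet of $\operatorname{conv}(X)$. This holds even when (1b) is redundant and only one $a_j$ is negative. Hence, unless P = NP, these inequalities cannot be generated in time polynomial in the combined length of input and output.*

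**Proof.** Membership in NP follows from Proposition 8. We reduce from the NP-complete subset-sum problem [15]: given positive integers $w_1,\dots,w_m$ with total $W$ and an integer $T$ with $1\le T<W$, decide whether $w(A)=T$ for some $A\subseteq M=\{1,\dots,m\}$. Put $k=m+1$ and $n=m+2$, and define $X$ by

$$\sum_{j\in M}w_jx_j+(W+1)x_k-Wx_n\ge T+1.$$

Write $\mathbf 1_A$ for the indicator vector of $A$. The points $e_k$, $e_k+e_j$ $(j\in M)$, $\mathbf 1_M$ and $\mathbf 1_N$ lie in $X$ and are affinely independent. Thus $\dim\operatorname{conv}(X)=n$.

Suppose $x(J)\ge p\ge1$ defines a facet, and put $A=M-J$. Since $e_k\in X$, we have $k\in J$ and $p=1$. Validity gives $\mathbf 1_A\notin X$, so $w(A)\le T$. The facet cannot also lie in the hyperplane $x_n=0$, so some tight point has $x_n=1$. Feasibility forces $x_k=1$ at this point, and tightness then forces $x_j=0$ on $M\cap J$. Hence $w(A)+1\ge T+1$, and so $w(A)=T$.

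Conversely, let $w(A)=T$ and $J=(M-A)\cup\{k\}$. Then $x(J)\ge1$ is valid. It is tight at the $n$ linearly independent feasible points

$$e_k,\qquad e_k+e_j\ (j\in A),\qquad\mathbf 1_A+e_j\ (j\in M-A),\qquad\mathbf 1_A+e_k+e_n.$$

It therefore defines a facet.

An output-polynomial generator, run for the time allowed for an empty output, would decide this problem in polynomial time. □

## 6. Illustrative example

Consider the instance in [19, Section 6]:

$$13x_1+12x_2+9x_3+7x_4+5x_5+4x_6+3x_7+2x_8+2x_9+2x_{10}\ge25,$$

$$1\le x(N)\le3,\qquad0\le x_1+\dots+x_5\le3,\qquad1\le x_6+\dots+x_{10}\le3.$$

For readability we use the unperturbed weights. Take $J=\{1,2,6,7\}$ and $p=2$. A point of maximum weight with $x(J)=2$ has support $\{1,2,8\}$ and weight 27.

The best point with $y(J)\le1$ has weight 24, so $\gamma=3$. The critical indices are 6, 7 and 8. The supports $\{1,3,6\}$, $\{1,3,7\}$ and $\{1,2,9\}$ give $\delta_6=1$, $\delta_7=2$ and $\delta_8=0$. Condition (7) reads $27\le27<28$, so $x(J)\ge2$ is non-dominated.

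For Proposition 8 we have $\sigma=2$. The admissible exchanges are $e_9-e_8$ and $e_{10}-e_8$ at level 0, $e_6-e_8$ and $e_7-e_8$ at level 1, and $e_3-e_1$ and $e_3-e_2$ at level $-1$. The components are

$$\{0\},\quad\{1,2,3\},\quad\{4\},\quad\{5\},\quad\{6,\dots,10\}.$$

Thus $c_J=5$ and $\varepsilon_J=1$. For $J=\emptyset$, the maximizer has support $\{1,2,6\}$ and yields the same components. The polytope has dimension 6 and the face has dimension 5, in agreement with the direct verification in [19].

## 7. Lifting HOC inequalities

The procedure of [19, Section 7] starts from (2) and a tight point $x^*$. After a set $L\subseteq N-J$ has been lifted, the current valid inequality is

$$x(J)-\sum_{j\in L}\lambda_j|x_j-x_j^*|\ge p, \tag{11}$$

which is linear in binary $x$. The next coefficient $\lambda_k$ is the least slack of (11) over the $x\in X$ with $x_k\ne x_k^*$. If there is no such point, $x_k$ is constant on $X$ and we set $\lambda_k=0$.

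An $O(n^3)$ bound is proved in [19, Proposition 8] for unit coefficients, and an efficient method for general coefficients is left open. Zemel's idea [21] of indexing by the value of the cut, combined with (5), is enough to supply one.

**Proposition 10.** *For any system (1) and any lifting order, all the coefficients in (11) can be computed exactly with $O(n^3|J|^2)$ arithmetic operations.*

**Proof.** Validity at each stage gives $\lambda_j\ge0$, and $\sum_{j\in L}\lambda_j|x_j-x_j^*|\le|J|-p$ on $X$. For $x\in X$, the contribution of any set $N_v$ to the left side of (11) is therefore an integer in $[-|J|,|J|]$.

Run (5) with $r$ denoting this contribution, restricted to that range, and with $x_k$ fixed at $1-x_k^*$. The restriction on $r$ loses no point of $X$. Hence $p+\lambda_k$ is the least $r$ for which some root entry is at least $a_0$, provided there is such an entry. Node $v$ requires $O(|N_{v'}||N_{v''}||J|^2)$ operations, and $\sum_v|N_{v'}||N_{v''}|=\binom n2$. There are at most $n$ coefficients. □

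## 8. Conclusions

The non-dominated higher-order cover inequalities of a knapsack constraint with nested two-sided bounds can be generated with polynomial delay. The same holds for the coefficient-wise non-dominated cuts in any fixed integer range containing zero. A given HOC inequality can be tested for being a facet, and lifted exactly, in polynomial time. Deciding whether a non-trivial facet-defining HOC inequality exists is NP-complete.

The generation result concerns complexity, and we make no claim of practical speed. The degree of the polynomial is large even for $\Delta=1$, and the memory used is proportional to the number of cuts recorded, up to a polynomial factor. It remains open whether polynomial delay can be achieved in polynomial space, and whether the degree can be made independent of $\Delta$.

## References

[1] E. Balas, Facets of the knapsack polytope, Mathematical Programming 8 (1975) 146–164.

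[2] P. Barth, Linear 0–1 inequalities and extended clauses, Report MPI-I-94-216, Max-Planck-Institut für Informatik, 1994.

[3] D. Bienstock, M. Zuckerberg, Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets, arXiv:1806.07435, 2018.

[4] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, K. Makino, Dual-bounded generating problems: All minimal integer solutions for a monotone system of linear inequalities, SIAM Journal on Computing 31 (2002) 1624–1643.

[5] F. Capelli, Y. Strozecki, Incremental delay enumeration: Space and time, Discrete Applied Mathematics 268 (2019) 179–190.

[6] R. Chen, H. Zhu, The complexity of recognizing facets for the knapsack polytope, arXiv:2211.03311, 2022.

[7] I. Doron-Arad, A. Kulik, H. Shachnai, An FPTAS for budgeted laminar matroid independent set, arXiv:2304.13984, 2023.

[8] F. Eisenbrand, L. Rohwedder, K. Węgrzycki, Sensitivity, proximity and FPT algorithms for exact matroid problems, arXiv:2404.03747, 2024.

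[9] F. Eisenbrand, R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, ACM Transactions on Algorithms 16 (2020), Article 5.

[10] H.N. Gabow, R.E. Tarjan, Efficient algorithms for a family of matroid intersection problems, Journal of Algorithms 5 (1984) 80–131.

[11] F. Glover, H.D. Sherali, Second-order cover inequalities, Mathematical Programming 114 (2008) 207–234.

[12] P.L. Hammer, E.L. Johnson, U.N. Peled, Facets of regular 0–1 polytopes, Mathematical Programming 8 (1975) 179–206.

[13] C. Hojny, C. Roy, Computational aspects of lifted cover inequalities for knapsacks with few different weights, arXiv:2412.14919, 2024.

[14] J.N. Hooker, Generalized resolution for 0–1 linear inequalities, Annals of Mathematics and Artificial Intelligence 6 (1992) 271–286.

[15] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

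[16] H. Kellerer, R. Mansini, U. Pferschy, M.G. Speranza, An efficient fully polynomial approximation scheme for the subset-sum problem, Journal of Computer and System Sciences 66 (2003) 349–370.

[17] E.L. Lawler, J.K. Lenstra, A.H.G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, SIAM Journal on Computing 9 (1980) 558–565.

[18] S. Muñoz, An enumerative procedure for identifying maximal covers, Revista de Matemática: Teoría y Aplicaciones 10 (2003) 173–186.

[19] H.D. Sherali, F. Glover, Higher-order cover cuts from zero–one knapsack constraints augmented by two-sided bounding inequalities, Discrete Optimization 5 (2008) 270–289.

[20] L.A. Wolsey, Faces for a linear inequality in 0–1 variables, Mathematical Programming 8 (1975) 165–178.

[21] E. Zemel, Easily computable facets of the knapsack polytope, Mathematics of Operations Research 14 (1989) 760–764.
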